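\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ed}{\mathsf{ed}}
\newcommand{\lcs}{\mathsf{lcs}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\title{Approximating 1-Center in the Edit Metric\\ Requires Cubic Time under Quantified SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximation algorithms for the discrete 1-center of $n$ strings of length $d$ under edit distance, where $d$ is any fixed positive power of $n$. The exact problem can be solved in $O(n^2d^2)$ time, and every input string is a 2-approximation. We prove lower bounds for the factors in between.
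\begin{itemize}
\item \textbf{Constant factors.} Assuming Quantified SETH, every fixed factor below $2$ requires $(n^2d)^{1-o(1)}$ time, even for binary strings. The recent almost-linear approximation scheme for edit distance matches this bound. So for $d=n$, the complexity is $n^{3\pm o(1)}$ for every fixed factor strictly between $1$ and $2$.
\item \textbf{Factors close to 1.} Under the same assumption, for $0<\beta\le1$, the factor $1+d^{-\beta}$ requires $(n^2d^{1+\beta})^{1-o(1)}$ time over an alphabet of polylogarithmic size.
\end{itemize}
The constructions also give two results under standard SETH. Even after each string has been preprocessed separately in arbitrary polynomial time, estimating edit distance within a fixed factor below $3$ requires $d^{1-o(1)}$ time. Estimating the distance of a single pair within $1+d^{-\beta}$ requires $d^{1+\beta-o(1)}$ time over a polylogarithmic alphabet.
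\end{abstract}

\section{Introduction}

A collection of long sequences is often summarized by one of its members. In the \emph{discrete 1-center} problem we choose the member whose largest distance to the others is smallest. For $n$ strings of length $d$ under edit distance, the obvious algorithm fills in the distance matrix in $O(n^2d^2)$ time.

Abboud, Bateni, Cohen-Addad, Karthik and Seddighin~\cite{ABC} asked how fast this problem can be solved or approximated in $\ell_p$ and string metrics. For exact algorithms in the edit metric with $d=n$, they proved an $n^{4-o(1)}$ lower bound under Quantified SETH. For the Ulam metric, where no symbol repeats, they gave a $(1+\eps)$-approximation in time $\tilde O_\eps(nd+n^2\sqrt d)$. That algorithm preprocesses the strings and then spends much less time on a pair than it takes to read the pair.

For general strings, the cost of approximation remained undetermined. Edit distance can now be approximated within $1+\eps$ in almost-linear time~\cite{OAIa}, so the distance matrix can be estimated in $n^{3+o(1)}$ time when $d=n$. The published hardness of approximation results, for 1-center~\cite{ABC} and for closest pair~\cite{Rub}, have the form $n^{2-o(1)}$. When $d=n$, that is the time needed to read the input.

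There is good reason to hope for a faster algorithm. Each string takes part in $n$ comparisons, so preprocessing it is nearly free. An algorithm may sample, and it may use the triangle inequality. Also, the quartic lower bound combines two hard problems, and one of them, the distance of a single pair, becomes easy once we approximate. This leads to our question.

\begin{center}
\emph{Can the 1-center in the edit metric be approximated within a factor below 2\\ faster than by reading every pair of strings?}
\end{center}

\subsection{Our Results}

The answer is no, under the hypothesis that also gives the quartic bound. In all our results on collections of strings, $d=\lceil n^\gamma\rceil$ for an arbitrary constant $\gamma>0$.

\begin{theorem}[see Theorem~\ref{thm:center} for formal statement]\label{thm:i1}
Assuming Quantified SETH, for every fixed $\alpha<2$, an $\alpha$-approximation of the discrete 1-center of $n$ binary strings of length $d$ in the edit metric requires $(n^2d)^{1-o(1)}$ time.
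\end{theorem}

Both the time bound and the factor are optimal. For $d=n$ we get the following picture, with the lower bounds under Quantified SETH.

\begin{center}
\begin{tabular}{l|l|l|l}
Factor & Time & Upper bound & Lower bound\\\hline
$1$ & $n^{4\pm o(1)}$ & dynamic programming & \cite{ABC}\\
any fixed $\alpha\in(1,2)$ & $n^{3\pm o(1)}$ & \cite{OAIa} on every pair & Theorem~\ref{thm:i1}\\
$2$ & trivial & any input string &
\end{tabular}
\end{center}

In particular, the Ulam algorithm of~\cite{ABC} has no counterpart for general strings. We prove the same time bound for diameter, for 1-center with facilities and for bichromatic closest pair (Theorem~\ref{thm:others}). The last of these needs only SETH. It yields a lower bound in the preprocessing model of Goldenberg, Rubinstein and Saha~\cite{GRS}.

\begin{theorem}[see Corollary~\ref{cor:pre} for formal statement]\label{thm:i2}
Assuming SETH, for every fixed $\alpha<3$, an $\alpha$-approximation of the edit distance of two binary strings of length $d$ requires $d^{1-o(1)}$ time. This holds even if each string has been preprocessed separately in arbitrary polynomial time.
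\end{theorem}

Since~\cite{OAIa} uses no preprocessing at all, polynomial preprocessing saves at most a factor $d^{o(1)}$ for every fixed $\alpha\in(1,3)$.

Finally, we interpolate between the cubic and the quartic bound.

\begin{theorem}[see Theorem~\ref{thm:fine} for formal statement]\label{thm:i3}
Let $0<\beta\le1$, and consider strings of length at most $d$ over an alphabet of polylogarithmic size. Assuming Quantified SETH, a $(1+d^{-\beta})$-approximation of the discrete 1-center requires $(n^2d^{1+\beta})^{1-o(1)}$ time. Assuming SETH, a $(1+d^{-\beta})$-approximation of a single edit distance requires $d^{1+\beta-o(1)}$ time.
\end{theorem}

For a single pair, the exact lower bound~\cite{BI,BK} applied to strings of length $d^\beta$ gives only $d^{2\beta-o(1)}$. This says nothing when $\beta\le1/2$. Theorem~\ref{thm:i3} rules out almost-linear time for every $\beta>0$. We do not know a matching algorithm for $0<\beta<1$.

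\subsection{Related Work}

\paragraph*{Center and closest pair.}
The closest work is~\cite{ABC}. Its hardness of approximation result concerns short strings, factors close to $1$, and algorithms that list all near-optimal centers. It builds on distributed PCPs~\cite{ARW,Rub}. Fischer, Goldenberg, Habib and Karthik~\cite{FGHS} proved an $(n^2d)^{1-o(1)}$ lower bound for the \emph{exact} Ulam center, under the hypothesis that we use. Chen, Goldwasser, Lyu, Rothblum and Rubinstein~\cite{CGL} used interactive proofs to obtain large gaps for closest pair under longest common subsequence. A gap of that kind need not give a constant gap in edit distance.

\paragraph*{Approximating edit distance.}
Andoni and Nosatzki~\cite{AN} obtained a constant factor in time $d^{1+\eps}$. Mao and Rubinstein~\cite{MR} gave an approximation scheme that beats quadratic time by a quasi-polynomial factor, and~\cite{OAIa} reached almost-linear time. With polynomial preprocessing, the embedding of Ostrovsky and Rabani~\cite{OR} gives polylogarithmic query time and a factor $2^{O(\sqrt{\log d\log\log d})}$. Theorem~\ref{thm:i2} shows that, under SETH, factors below $3$ behave very differently.

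\paragraph*{Ideas that we borrow.}
Cheap shifts are a standard tool in lower bounds for embedding and sketching edit distance~\cite{KN,AK,AKO}. See also the recent tree constructions in~\cite{OAIb}. Our protocol is a sum-check~\cite{LFKN,AW} in the folded form of Bootle et al.~\cite{BCC}. Checking a secret-shared proof by linear operations is the subject of~\cite{BBC}. Representing a graph metric by cosets of its cycle space is closely related to the homology covers of~\cite{AGS}. The extra point that forces the center to one side of the instance comes from~\cite{ABC}. Section~\ref{sec:fine} uses vector gadgets in the style of~\cite{ABV,BK}, and gaps created by many orthogonal pairs appear in~\cite{AB}.

The step that produces the factor $d$ is to store a $\log d$-bit witness in the \emph{offset} between two strings. Every aligned pair of blocks then checks the same witness.

\subsection{Organization of the Paper}
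Section~\ref{sec:prelim} contains the definitions and hypotheses. Section~\ref{sec:gadget} constructs the strings. Section~\ref{sec:const} proves Theorems~\ref{thm:i1} and~\ref{thm:i2}, and Section~\ref{sec:fine} proves Theorem~\ref{thm:i3}.

\section{Preliminaries}\label{sec:prelim}

Let $\ed(x,y)$ be the least number of insertions, deletions and substitutions that turn $x$ into $y$. Let $\lcs(x,y)$ be the length of a longest common subsequence. We use three standard facts.
\begin{itemize}
\item[(F1)] $\ed(x,y)\ge|x|-\lcs(x,y)$.
\item[(F2)] If an increasing map from the positions of $y$ to those of $x$ sends $j$ positions to equal symbols, then $\ed(x,y)\le|x|-j$.
\item[(F3)] Appending the same suffix to $x$ and $y$ does not change $\ed(x,y)$.
\end{itemize}

\begin{definition}[Discrete 1-center]
Given a list $P$ of strings, find $x\in P$ that minimizes the \emph{eccentricity} $\max_{y\in P}\ed(x,y)$.
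\end{definition}

In the version \emph{with facilities}, $x$ ranges over one list and $y$ over another. The \emph{diameter} problem asks for a farthest pair in one list. The \emph{bichromatic closest pair} problem asks for a closest pair with one string from each of two lists. An $\alpha$-approximation algorithm may return a solution whose value is within a factor $\alpha$ of the optimum $\mathrm{OPT}$, or a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$. Our lower bounds cover both.

SETH states that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNFs on $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. We use the following cases of the Quantified SETH of Bringmann and Chaudhury~\cite{BC}; compare~\cite[Hypothesis~3.4]{FGHS}.

\begin{definition}[$\exists\forall\exists$-SETH and $\forall\exists$-SETH]
Consider $k$-CNFs $\varphi(a,b,z)$ on $N$ variables, where the blocks $a$ and $b$ have $\lceil\mu N\rceil$ variables each. The hypothesis $\exists\forall\exists$-SETH states that for all $\delta>0$ and $0<\mu<1/2$ there is a $k$ such that $\exists a\,\forall b\,\exists z\,\varphi$ cannot be decided in time $O(2^{(1-\delta)N})$. The hypothesis $\forall\exists$-SETH is the same statement for $\forall a\,\forall b\,\exists z\,\varphi$.
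\end{definition}

We take all hypotheses to hold against bounded-error randomized algorithms. Our reductions are deterministic, so the deterministic hypotheses give lower bounds for deterministic algorithms. We work with the CNF itself, and not with the orthogonal vectors consequence used in~\cite{ABC}, because the dependence on $z$ must be succinct. Constants and $o(N)$ terms may depend on $k$ and on the other fixed parameters.

The matching upper bounds, and nothing else, use the following result.

\begin{theorem}[\cite{OAIa}]\label{thm:oai}
For every fixed rational $\eps\in(0,1)$, a randomized algorithm estimates the edit distance of two strings of total length $d$ within a factor $1+\eps$, with probability at least $2/3$, in expected time $d^{1+o(1)}$.
\end{theorem}

Both of our string constructions need a fact about separators.

\begin{lemma}\label{lem:sep}
Let each of $X$ and $Y$ consist of \emph{blocks} that do not contain the symbol $\#$, each followed by a run of $\#$'s called a \emph{separator}. Further $\#$'s may occur at the two ends. Fix a common subsequence, viewed as an increasing matching of equal symbols. Join a block of $X$ to a block of $Y$ if they contain a matched pair.

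To each connected component with $r\ge1$ blocks of $X$ and $r'\ge1$ blocks of $Y$, we can assign $r-1$ separators of $X$ and $r'-1$ separators of $Y$. These are entirely unmatched, and no separator is assigned twice.
\end{lemma}

\begin{proof}
Let a block $B$ of $Y$ have $j\ge1$ neighbors. Assign to $B$ the separators that follow its first $j-1$ neighbors. Each of them lies between two symbols that are matched into $B$. It can therefore be matched only into $B$, which contains no $\#$.

If a separator were assigned to two different blocks, then both would be matched on both sides of it, and the matching would not be increasing. A component has at least $r+r'-1$ edges. Its blocks in $Y$ thus receive at least $(r+r'-1)-r'=r-1$ separators of $X$. The argument for separators of $Y$ is symmetric.
\end{proof}

\section{Encoding an Existential Quantifier in the Edit Metric}\label{sec:gadget}

In this section we build strings of length about $2^{|z|}$ whose distance reveals, with a constant gap, whether $\exists z\,\varphi(a,b,z)$. The string $X_a$ does not depend on $b$, and $Y_b$ does not depend on $a$.

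\begin{theorem}[Quantifier Gadget]\label{thm:gadget}
Fix $k$, $\eta\in(0,1)$ and $g\in\{2,3\}$. Let $\varphi(a,b,z)$ be a $k$-CNF on $N$ variables with $|z|\ge1$. There are an integer $W\ge2^{|z|}$ and binary strings $X_a,Y_b$, one for each assignment to $a$ and to $b$, such that
\[
\ed(X_a,Y_b)\le(1+\eta)W\ \text{ if }\exists z\,\varphi(a,b,z),
\qquad
\ed(X_a,Y_b)\ge g(1-\eta)W\ \text{ otherwise.}
\]
If $g=2$, there is also a binary string $Z$ such that, for all $a,a',b,b'$,
\[
\ed(X_a,X_{a'}),\ \ed(Y_b,Y_{b'}),\ \ed(X_a,Z)\le(1+\eta)W,
\qquad \ed(Y_b,Z)\ge2W.
\]
All strings have the same length $2^{|z|+o(N)}$. Each of them, and $W$, can be computed in time $2^{|z|+o(N)}$.
\end{theorem}

We begin with an outline. Suppose that $X_a$ and $Y_b$ are periodic, with $K\approx2^{|z|}$ blocks in a period. Then an alignment can shift one string against the other by any $s\in\Z_K$ at small relative cost. We let $s$ encode $z$. If it is a satisfying assignment, then \emph{all} aligned pairs of blocks should be close, which gives a constant gap.

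The difficulty is that neither string knows $s$. One block knows its index $t$, the other knows $t'=t+s$, and together they must verify $\varphi$. We view an alignment as a prover whose messages reach two verifiers only as additive shares. A sum-check protocol can be run on shares, because its update step is linear. It ends with a single multiplication in a tiny field, which we can afford to check by a brute-force construction.

\subsection{From Formulas to Disjointness}

Call $u,v\in\{0,1\}^D$ \emph{disjoint} if no coordinate is $1$ in both. Subtraction modulo a power of two has long carries, so we encode $z$ by residues modulo small primes.

\begin{lemma}\label{lem:crt}
Let $\varphi(a,b,z)$ be a $k$-CNF on $N$ variables with $|z|\ge1$. There are an integer $K$ with $2^{|z|}\le K\le2^{|z|+o(N)}$, a surjection $\dec:\Z_K\to\{0,1\}^{|z|}$, and vectors $u(a,t),v(b,t')\in\{0,1\}^D$ for $t,t'\in\Z_K$, with $D=N^{O(k)}$, such that
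\[
u(a,t)\text{ and }v(b,t')\text{ are disjoint}\iff\varphi\bigl(a,b,\dec(t'-t)\bigr).
\]
Each vector can be computed in time $N^{O(k)}$.
\end{lemma}

\begin{proof}
Let $p_1<p_2<\cdots$ be the primes. Let $e$ be least with $\sum_{i\le e}\lfloor\log_2p_i\rfloor\ge|z|$. Then $e=O(N/\log N)$ and $p_e=O(N)$. Put $K=p_1\cdots p_e$, so that $2^{|z|}\le K\le2^{e}p_e2^{|z|}$.

To obtain $\dec(s)$, concatenate the lowest $\lfloor\log_2p_i\rfloor$ bits of $s\bmod p_i$ for $i=1,\dots,e$, and keep the first $|z|$ bits. This map is onto by the Chinese remainder theorem. Each output bit depends on one residue.

We may assume that $\varphi$ has $N^{O(k)}$ clauses. The $z$-literals of a clause $C$ depend only on $s$ modulo a product $P_C$ of at most $k$ of the primes. Use one coordinate for each pair $(C,\rho)$ with $\rho\in\Z_{P_C}$.
\begin{itemize}
\item Set $u(a,t)_{C,\rho}=1$ if $t\equiv\rho\pmod{P_C}$ and $a$ satisfies no literal of $C$.
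\item Set $v(b,t')_{C,\rho}=1$ if neither $b$ nor $z=\dec(t'-\rho)$ satisfies a literal of $C$. This depends only on $t'-\rho$ modulo $P_C$.
\end{itemize}
The vectors share a $1$ in a coordinate belonging to $C$ exactly when $(a,b,\dec(t'-t))$ violates $C$.
\end{proof}

\subsection{From Disjointness to Shift Games}

\begin{definition}[Shift game]
A \emph{shape} is a finite sequence of \emph{rounds}. Each round is a \emph{sum round} or a \emph{shift round} and has a positive integer \emph{arity}. If the arities are $\kappa_1,\kappa_2,\dots$, a \emph{table} of this shape is a map $f$ from $\prod_i\Z_{\kappa_i}$ to a metric space. We write $f_t$ for the table obtained by fixing the first index to $t$.

Two tables $f,f'$ of the same shape have a lower value $\lo(f,f')$ and an upper value $\hi(f,f')$. For the empty shape, both equal the distance between the two entries. If the first round is a sum round of arity $\kappa$, then
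\[
\lo(f,f')=\frac1\kappa\sum_r\lo(f_r,f'_r),\qquad
\hi(f,f')=\frac1\kappa\sum_r\hi(f_r,f'_r).
\]
If it is a shift round, then
\[
\lo(f,f')=\min_{t,t'}\lo(f_t,f'_{t'}),\qquad
\hi(f,f')=\min_s\max_t\hi(f_t,f'_{t+s}).
\]
\end{definition}

A sum round is a public coin. In a shift round, an honest prover sends the message $s$ as shares $t$ and $t+s$. A cheating prover may choose both shares.

Let $q$ be a prime, and let $\mathcal U$ and $\mathcal V$ be disjoint copies of $\F_q^2$. Let $G_3$ be the bipartite graph in which $(x,\sigma)\in\mathcal U$ is adjacent to $(y,\sigma')\in\mathcal V$ exactly when $xy+\sigma=\sigma'$. It is connected: every vertex has a neighbor, and two vertices of $\mathcal U$ with different first coordinates have a common neighbor.

Obtain $G_2$ from $G_3$ by adding a vertex $\star$ and making both $\mathcal U\cup\{\star\}$ and $\mathcal V$ into cliques. For $g\in\{2,3\}$, a vertex of $\mathcal U$ and a vertex of $\mathcal V$ are either adjacent in $G_g$ or at distance at least $g$.

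\begin{lemma}\label{lem:game}
Let $m\ge1$, let $q>3m$ be prime, and let $g\in\{2,3\}$. There is a shape with $2m$ shift rounds whose arities, over all rounds, have product $q^{4m}$, with the following property. For $u,v\in\{0,1\}^{2^m}$ there are tables $A(u)$ with entries in $\mathcal U$ and $B(v)$ with entries in $\mathcal V$ such that, in the metric of $G_g$,
\[
\hi(A(u),B(v))\le1\ \text{ if $u,v$ are disjoint},\qquad
\lo(A(u),B(v))\ge g\Bigl(1-\frac{3m}q\Bigr)\ \text{ otherwise.}
\]
Each entry can be computed in time polynomial in $2^m$ and $q$.
\end{lemma}

\begin{proof}
An entry of either table is computed from its indices by updating a \emph{state}. The state of $A$ is a pair $(x,\sigma)$, and that of $B$ is a pair $(y,\sigma')$. Here $x,y$ are vectors of equal length over $\F_q$, and $\sigma,\sigma'\in\F_q$. In the analysis we track
\[
\Delta=\langle x,y\rangle+\sigma-\sigma'.
\]

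\emph{First round.} This is a sum round, indexed by $\theta\in\F_q^m$. Index the coordinates of $u$ and $v$ by $i\in\{0,1\}^m$. Put $x_i=u_i\prod_j\theta_j^{i_j}$, $y=v$ and $\sigma=\sigma'=0$. If $u,v$ are disjoint, then $\Delta=0$. Otherwise $\Delta$ is a nonzero polynomial in $\theta$ of degree at most $m$. By the Schwartz--Zippel lemma, it vanishes for at most an $m/q$ fraction of the $\theta$.

\emph{Folding.} Next come $m$ steps. Each has two shift rounds followed by a sum round, all of arity $q$. Let the indices be $t_1,t_2,r$ for $A$, and $t_1',t_2',r$ for $B$. Split $x=(x_L,x_R)$ and $y=(y_L,y_R)$ into halves. The new states are
\[
\bigl(x_L+rx_R,\ \ t_1+r\sigma+r^2t_2\bigr)
\qquad\text{and}\qquad
\bigl(ry_L+y_R,\ \ t_1'+r\sigma'+r^2t_2'\bigr).
\]
Expanding the inner product gives
\[
\Delta_{\mathrm{new}}
=\bigl(\langle x_L,y_R\rangle-(t_1'-t_1)\bigr)+r\Delta
+r^2\bigl(\langle x_R,y_L\rangle-(t_2'-t_2)\bigr).
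\]
If $\Delta=0$, then the shifts $\langle x_L,y_R\rangle$ and $\langle x_R,y_L\rangle$ make $\Delta_{\mathrm{new}}=0$ for all $t_1,t_2,r$. If $\Delta\ne0$, then for every choice of $t_1,t_2,t_1',t_2'$, the new value is a nonzero polynomial in $r$ of degree at most $2$. It vanishes for at most two values of $r$.

\emph{Entries.} After $m$ steps the states lie in $\F_q^2$, and they are the entries of the tables. They are adjacent exactly when $\Delta=0$.

Now use induction on the number $j$ of remaining steps. States with $\Delta=0$ give upper value at most $1$. States with $\Delta\ne0$ give lower value at least $g(1-2/q)^j$. The lemma follows from $(1-m/q)(1-2/q)^m\ge1-3m/q$.
\end{proof}

\subsection{From Shift Games to Binary Strings}

For strings $x,y$ of equal length, put $\Lambda(x,y)=|x|-\lcs(x,y)$. We first show that misaligning blocks does not pay.

\begin{lemma}\label{lem:blocks}
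Let $x_1,\dots,x_M,y_1,\dots,y_M$ be strings of length $\ell$ that do not contain $\#$. Let $\nu=\min_{i,j}\Lambda(x_i,y_j)$. Then
\[
\Lambda\bigl(x_1\#^{3\ell}\cdots x_M\#^{3\ell},\ y_1\#^{3\ell}\cdots y_M\#^{3\ell}\bigr)\ge M\nu .
\]
\end{lemma}

\begin{proof}
Fix a longest common subsequence, and form the graph of Lemma~\ref{lem:sep}. The number of unmatched symbols in the two strings together is twice the left side.

An isolated block contains $\ell\ge\nu$ unmatched symbols. A component with two blocks contains at least $2\nu$. A component with $j\ge3$ blocks is assigned $j-2$ unmatched separators, of total length $3\ell(j-2)\ge j\ell\ge j\nu$. There are $2M$ blocks, so at least $2M\nu$ symbols are unmatched.
\end{proof}

\begin{lemma}\label{lem:embed}
Fix $\eta\in(0,1)$. Consider a shape with $h\ge1$ shift rounds whose arities, over all rounds, have product $\Pi$. Let $G$ be a connected graph with $w\ge1$ edges, and put $H=h+w$. There are integers $W\ge\Pi$ and $L\le\Pi\cdot(2^H\log_22\Pi)^{O(H)}$, and a map $\mathcal E$ from tables with entries in $G$ to $\{0,1\}^L$, such that
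\[
W\cdot\lo(f,f')\le\ed(\mathcal E(f),\mathcal E(f'))\le W\cdot(\hi(f,f')+\eta)
\]
for all $f,f'$. Given $f$, the string $\mathcal E(f)$ can be computed in time $L\cdot(H\log 2L)^{O(1)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: replacing the graph by a Hamming cube.}
Identify sets of edges with vectors in $\F_2^w$. Fix a root, and for each vertex $x$ let $\xi_x$ be a path from the root to $x$. Let $\zeta_1,\dots,\zeta_c$ be a basis of the cycle space, so $c\le w$.

The coset $\xi_x+\xi_y+\mathrm{span}(\zeta_1,\dots,\zeta_c)$ consists of the edge sets whose set of odd-degree vertices is $\{x\}\triangle\{y\}$. Each such set contains a path from $x$ to $y$, and a shortest path is such a set. So the minimum Hamming weight in the coset is the distance from $x$ to $y$ in $G$.

Append $c$ shift rounds of arity $2$ to the shape, and replace each entry $x$ by the table
\[
(t_1,\dots,t_c)\mapsto\xi_x+\textstyle\sum_it_i\zeta_i .
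\]
In the Hamming metric, both values of the tables for $x$ and $y$ equal the distance from $x$ to $y$. For the upper value, use the shifts that give a minimum-weight element of the coset. Hence $\lo(f,f')$ and $\hi(f,f')$ are unchanged. The new shape has $h'\le H$ shift rounds, and its arities have product $\Pi'\le2^w\Pi$.

\medskip
\emph{Step 2: strings over a large alphabet.}
Let $R$ be an integer, to be chosen in Step 3. Define a string $S(f)$ by recursion on the shape.
\begin{itemize}
\item For an entry $\xi\in\{0,1\}^w$, let $S(\xi)=(1,\xi_1)(2,\xi_2)\cdots(w,\xi_w)$. Call the symbols $(j,0)$ and $(j,1)$ \emph{twins}.
\item For a sum round of arity $\kappa$, concatenate $S(f_0),\dots,S(f_{\kappa-1})$, writing $S(f_r)$ in the $r$-th of $\kappa$ disjoint copies of the alphabet. Twins remain twins within each copy.
\item For a shift round of arity $\kappa$, let $\ell_0$ be the length of the strings $S(f_t)$ and let $\#$ be a new symbol. Put
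\[
S(f)=\bigl(S(f_0)\,\#^{3\ell_0}\cdots S(f_{\kappa-1})\,\#^{3\ell_0}\bigr)^R .
\]
\end{itemize}
Let $W=R^{h'}\Pi'$. The strings have length $\ell=4^{h'}wW$. Their alphabet has size at most $(2w+h')\Pi'$ and does not depend on $R$. We prove two claims by induction on the shape, where $W$, $\ell$ and $h'$ refer to the shape at hand.
\begin{itemize}
\item[(a)] $\Lambda(S(f),S(f'))\ge W\cdot\lo(f,f')$.
\item[(b)] $S(f)$ can be turned into $S(f')$ by at most $W\cdot\hi(f,f')$ substitutions of a symbol by its twin, and at most $2h'\ell/R$ insertions and deletions.
\end{itemize}
Both claims are clear for single entries. For a sum round, $\Lambda$ is additive because the alphabets are disjoint, and edit sequences can be concatenated. For a shift round, (a) is Lemma~\ref{lem:blocks} with $M=R\kappa$.

For (b) in a shift round, let $s\in\{0,\dots,\kappa-1\}$ attain $\hi(f,f')$. Regard each block together with its separator as a unit. Delete the last $s$ units of $S(f)$, and insert the first $s$ units of $S(f')$. This takes $8s\ell_0\le2\ell/R$ operations, since $\ell=4R\kappa\ell_0$. The remaining blocks are paired as $S(f_t)$ and $S(f'_{t+s})$. There are at most $R\kappa$ such pairs, and applying the induction hypothesis to each gives (b).

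\medskip
\emph{Step 3: the binary alphabet.}
Give the symbols distinct binary names of a common length $j=O(H+\log\Pi)$, so that twins differ only in the last bit. Encode the symbol named $c_1\cdots c_j$ by the codeword
\[
111\,0c_10c_2\cdots0c_j\,0
\]
of length $\lambda=2j+4$. Let $\mathcal E(f)$ be the encoding of $S(f)$. In a concatenation of codewords, $111$ occurs only at the start of a codeword.

Take an alignment of $\mathcal E(f)$ and $\mathcal E(f')$ of cost $e$. Each operation damages at most one codeword of $\mathcal E(f)$. So at least $\ell-e$ codewords are matched, intact and contiguously, to substrings of $\mathcal E(f')$. Each such substring starts with $111$ and has length $\lambda$, so it is a codeword of $\mathcal E(f')$. Therefore $\lcs(S(f),S(f'))\ge\ell-e$, and (a) gives $e\ge W\cdot\lo(f,f')$.

In the other direction, a substitution by a twin now costs $1$, and an insertion or deletion costs $\lambda$. By (b),
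\[
\ed(\mathcal E(f),\mathcal E(f'))\le W\Bigl(\hi(f,f')+\frac{2h'4^{h'}w\lambda}{R}\Bigr).
\]
Choose $R=\lceil2h'4^{h'}w\lambda/\eta\rceil$. Then the last term in the parentheses is at most $\eta$. The length is $L=\lambda4^{h'}wR^{h'}\Pi'\le\Pi\cdot(2^H\log_22\Pi)^{O(H)}$. The running time follows from the recursive definition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gadget}}

Apply Lemma~\ref{lem:crt}, and pad the vectors with zeros to dimension $2^m$, where $1\le m=O(\log N)$. Choose a prime $q>3m/\eta$ with $q=O(\log N)$. Our shape is one shift round of arity $K$, followed by the shape of Lemma~\ref{lem:game}. Define tables $f^a$ and $\hat f^b$ with entries in $G_g$ by
\[
f^a_t=A(u(a,t)),\qquad \hat f^b_{t'}=B(v(b,t')).
\]

Suppose that $\varphi(a,b,z)$ holds. Pick $s$ with $\dec(s)=z$. Then $u(a,t)$ and $v(b,t+s)$ are disjoint for every $t$, so $\hi(f^a,\hat f^b)\le1$. If there is no such $z$, then $u(a,t)$ and $v(b,t')$ intersect for all $t,t'$. In that case $\lo(f^a,\hat f^b)\ge g(1-\eta)$.

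For $g=2$, let $f^\star$ be the table all of whose entries are $\star$. Two tables with entries in a common clique have upper value at most $1$. This covers the pairs $(f^a,f^{a'})$, $(\hat f^b,\hat f^{b'})$ and $(f^a,f^\star)$. Every vertex of $\mathcal V$ is at distance at least $2$ from $\star$, so $\lo(\hat f^b,f^\star)\ge2$.

Put $X_a=\mathcal E(f^a)$, $Y_b=\mathcal E(\hat f^b)$ and $Z=\mathcal E(f^\star)$. Lemma~\ref{lem:embed} gives all the distance bounds.

It remains to bound the length. We have $\Pi=Kq^{4m}$, $h=2m+1$ and $w=O(q^4)$. Thus $H=O(\log^4N)$ and $\log\Pi=O(N)$, and
\[
L\le K\cdot2^{O(\log^8N)}=2^{|z|+o(N)}.
\]
The large arity $K$ enters only once. Each table entry is computed in $N^{O(k)}$ time, which gives the time bound. \qed

\section{Lower Bounds for Constant Factor Approximation}\label{sec:const}

We first treat the 1-center problem, and then the related problems and the preprocessing model.

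\subsection{Subcubic Lower Bound for 1-center in Edit Metric}

\begin{theorem}[Hardness of Approximate 1-center]\label{thm:center}
Assume $\exists\forall\exists$-SETH. Let $\gamma,\delta>0$ and $1\le\alpha<2$. No algorithm running in time $O((n^2d)^{1-\delta})$ $\alpha$-approximates the discrete 1-center of $n$ binary strings of length $d=\lceil n^\gamma\rceil$ in the edit metric.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists. Put $\mu=1/(2+\gamma)$, and choose $\eta>0$ with $\alpha(1+\eta)<2(1-\eta)$. Let $\varphi(a,b,z)$ be a $k$-CNF with $|a|=|b|=\lceil\mu N\rceil$, so that $|z|=\gamma\mu N+O(1)$.

Apply Theorem~\ref{thm:gadget} with $g=2$. Let $P$ consist of all $X_a$, all $Y_b$, and $Z$, and let $L$ be their length. Repeat strings until their number is $n=\max(|P|,\lceil L^{1/\gamma}\rceil)$. Then append zeros to all of them until their length is $d=\lceil n^\gamma\rceil$. By (F3), the distances do not change. We have $n=2^{\mu N+o(N)}$ and $n^2d=2^{N+o(N)}$.

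Call $a$ \emph{good} if $\forall b\,\exists z\,\varphi(a,b,z)$. If $a$ is good, then $X_a$ has eccentricity at most $(1+\eta)W$. Every other string has eccentricity at least $2(1-\eta)W$. Indeed, if $a$ is not good, then $X_a$ is that far from some $Y_b$, and $Z$ is that far from every $Y_b$.

An $\alpha$-approximate value therefore tells us whether a good $a$ exists. If the algorithm returns a center, we accept exactly when it is some $X_a$ with $a$ good. This is checked by exhaustive search over $b$ and $z$ in time $2^{(1-\mu)N+o(N)}$. Building the instance takes time $nd\cdot2^{o(N)}=2^{(1-\mu)N+o(N)}$.

The total time is $2^{(1-\min(\delta,\mu))N+o(N)}$. The constant $\min(\delta,\mu)$ does not depend on $k$, which contradicts the hypothesis.
\end{proof}

\begin{remark}
The bound is tight for $\alpha>1$. Run the algorithm of Theorem~\ref{thm:oai} $O(\log n)$ times on each pair, and take medians. With high probability this estimates all distances within $1+\eps$, in expected time $n^2d^{1+o(1)}$.
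\end{remark}

\begin{remark}
Repeated strings are not essential. Appending a serial number to each string makes the strings distinct and changes distances by $O(N)$. All the gaps in this paper are $2^{\Omega(N)}$.
\end{remark}

\subsection{Facilities, Diameter, Closest Pair and Preprocessing}

\begin{theorem}\label{thm:others}
Let $\gamma,\delta>0$, and consider lists of $n$ binary strings of length $d=\lceil n^\gamma\rceil$ in the edit metric. No algorithm running in time $O((n^2d)^{1-\delta})$ approximates
\begin{enumerate}
\item the 1-center with facilities within a fixed factor $\alpha<3$, assuming $\exists\forall\exists$-SETH;
\item the diameter within a fixed factor $\alpha<2$, assuming $\forall\exists$-SETH;
\item the bichromatic closest pair within a fixed factor $\alpha<3$, assuming SETH.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the block sizes and the padding from the proof of Theorem~\ref{thm:center}. Take $g=3$ in items 1 and 3, and $g=2$ in item 2. Choose $\eta$ with $\alpha(1+\eta)<g(1-\eta)$.

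In items 1 and 3, the first list consists of the $X_a$ and the second of the $Y_b$. In item 2, the list contains both, but not $Z$. By Theorem~\ref{thm:gadget}, the optimum is at most $(1+\eta)W$ if, respectively,
\[
\exists a\,\forall b\,\exists z\,\varphi,\qquad
\forall a\,\forall b\,\exists z\,\varphi,\qquad
\exists a\,\exists b\,\exists z\,\varphi .
\]
Otherwise it is at least $g(1-\eta)W$. So an approximate value decides the formula.

Suppose instead that the algorithm returns a solution. If the formula in item 1 or 3 is true, the solution names an $a$, or a pair $(a,b)$, that witnesses this. If the formula in item 2 is false, the solution names a pair $(a,b)$ with no satisfying $z$. In each case we check the solution by exhaustive search over the remaining variables. The running time is as before.
\end{proof}

Theorem~\ref{thm:oai} matches all three time bounds for $\alpha>1$. The factors in items 1 and 2 are also optimal. For any client, its nearest facility is a 3-approximate solution, and the eccentricity of any string is a 2-approximation of the diameter. Up to a factor $1+\eps$, both are found from $O(n)$ distance estimates.

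\begin{corollary}[Hardness with Preprocessing]\label{cor:pre}
Assume SETH. Let $C\ge1$, $\delta>0$ and $1\le\alpha<3$. No algorithm can preprocess binary strings of length $d$ separately in time $O(d^C)$ each, and then $\alpha$-approximate the edit distance of any two of them in time $O(d^{1-\delta})$ with probability $2/3$. This holds even if the preprocessing uses shared randomness.
\end{corollary}

\begin{proof}
We may assume $\delta<1$. Take a bichromatic closest pair instance with $\gamma=1/(2C)$. Preprocess all strings and query all pairs. Repeat this $O(\log n)$ times independently, and take the median for each pair. With high probability all the estimates are correct. The time is $O((n^{3/2}+n^2d^{1-\delta})\log n)$, which contradicts item 3 of Theorem~\ref{thm:others}.
\end{proof}

\section{Lower Bounds for $(1+d^{-\beta})$-Approximation}\label{sec:fine}

When the factor is close to $1$, it is enough that a $d^{-\beta}$ fraction of the aligned blocks be close. We can then store about $\beta\log d$ further bits of the witness in the \emph{position} of a block, in addition to the $\log d$ bits in the offset. The gap is now small, so all offsets must have exactly the same base cost. For this reason we use a different construction.

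\begin{lemma}\label{lem:fine}
Let $\varphi(a,b,z_1,z_2)$ be a $k$-CNF on $N$ variables, with $|z_1|\ge\max(1,|z_2|)$. There are integers $\tau\le\ell=2^{|z_1|+o(N)}$, strings $X_a$ of length $\ell$, and strings $Y_b$ of length at most $\ell$, such that:
\begin{itemize}
\item if $\exists z_1z_2\,\varphi(a,b,z_1,z_2)$, then $\ed(X_a,Y_b)\le\tau-2^{|z_1|-|z_2|}$;
\item otherwise $\lcs(X_a,Y_b)\le\ell-\tau$, and hence $\ed(X_a,Y_b)\ge\tau$.
\end{itemize}
The alphabet has size $N^{O(k)}$, and each string can be computed in time $2^{|z_1|+o(N)}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:crt} to the three blocks $(a,z_2)$, $b$ and $z_1$. For $0\le t<K$, let $z_2(t)$ be the lowest $|z_2|$ bits of $t$, and put $u_t=u((a,z_2(t)),t)$. For $0\le t'<2K$, put $v_{t'}=v(b,t'\bmod K)$. Then $u_t$ and $v_{t'}$ are disjoint exactly when $\varphi(a,b,\dec(t'-t),z_2(t))$ holds.

\emph{Blocks.} We use the symbols $c_j,c_j'$ for $j\le D$, and $*,\diamond,\circ,\#$. Let $V(u)$ be the concatenation over $j$ of $c_jc_j'$ if $u_j=0$, and of $c_j*$ if $u_j=1$. Let $V'(v)$ be the concatenation over $j$ of $c_j$ if $v_j=0$, and of $c_j'$ if $v_j=1$. Then $\lcs(V(u),V'(v))=D-\langle u,v\rangle$. Define
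\[
x(u)=*^D\diamond^{D-1}V(u)*^D\circ,\qquad y(v)=V'(v)\diamond^{D-1}\circ .
\]
The string $y(v)$ has length $2D$.

A common subsequence cannot contain both a $\diamond$ and a symbol of $V'(v)$. So $\lcs(x(u),y(v))\le D$ if $u$ and $v$ intersect.

There is always an increasing map from the positions of $y(v)$ to those of $x(u)$ with $D$ matches: send $V'(v)$ to the first stars, and match the $\diamond$'s and $\circ$. If $u,v$ are disjoint, there is one with $D+1$ matches: match $V'(v)$ inside $V(u)$, send the $\diamond$'s to the last stars, and match $\circ$.

\emph{Strings.} Let
\[
Y_b=\prod_{t'=0}^{2K-1}\bigl(y(v_{t'})\,\#^{4D}\bigr),\qquad
X_a=\#^{12KD}\prod_{t=0}^{K-1}\bigl(x(u_t)\,\#^{4D}\bigr)\ \#^{12KD},
\]
where products denote concatenation. The string $Y_b$ has length $12KD$ and contains $8KD$ copies of $\#$. Put $\ell=|X_a|$ and $\tau=\ell-9KD$.

\emph{Completeness.} Suppose that $\varphi(a,b,z_1,z_2)$ holds, and pick $0\le s<K$ with $\dec(s)=z_1$. For each $t<K$, map $y(v_{t+s})$ into $x(u_t)$ as above, and match the separators that follow them. Map the remaining prefix and suffix of $Y_b$ into the two outer runs of $X_a$.

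Every $\#$ of $Y_b$ is matched. Since $K\ge2^{|z_1|}$, at least $2^{|z_1|-|z_2|}$ indices $t$ have $z_2(t)=z_2$, and for these $u_t$ and $v_{t+s}$ are disjoint. There are thus at least $9KD+2^{|z_1|-|z_2|}$ matches, and (F2) gives the bound.

\emph{Soundness.} Suppose that $u_t$ and $v_{t'}$ intersect for all $t,t'$. Fix a common subsequence. Consider a component of Lemma~\ref{lem:sep} with $r\ge1$ blocks of $X_a$ and $r'\ge1$ blocks of $Y_b$. Its \emph{gain} is the number of matched pairs in its blocks, minus the total length of the separators of $Y_b$ assigned to it.
\begin{itemize}
\item If $r=r'=1$, the gain is at most $D$.
\item If $r'=1$ and $r\ge2$, the gain is at most $2D\le rD$.
\item If $r'\ge2$, the gain is at most $2Dr'-4D(r'-1)\le0$.
\end{itemize}
The gains add up to at most $KD$. The subsequence therefore has length at most $8KD+KD=\ell-\tau$, and (F1) finishes the proof.
\end{proof}

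\begin{theorem}[Hardness for Factors Close to 1]\label{thm:fine}
Let $0<\beta\le1$ and $\gamma,\delta>0$. Each of the following holds for some constant $C$, for strings of length at most $d$ over an alphabet of size $\log^Cd$.
\begin{enumerate}
\item Assuming SETH, no algorithm running in time $O(d^{1+\beta-\delta})$ approximates the edit distance of two strings within $1+d^{-\beta}$.
\item Assuming $\exists\forall\exists$-SETH, no algorithm running in time $O((n^2d^{1+\beta})^{1-\delta})$ approximates the discrete 1-center of $n$ strings within $1+d^{-\beta}$, where $d=\lceil n^\gamma\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\beta'\in(0,\beta)$ sufficiently close to $\beta$. Split the innermost block $z$ into $z_1$ and $z_2$, with $|z_2|=\lfloor\beta'|z|/(1+\beta')\rfloor$. Apply Lemma~\ref{lem:fine}, and write $\Gamma=2^{|z_1|-|z_2|}$. In both parts we will have $d=2^{|z_1|+o(N)}$. For large $N$ it follows that
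\[
\Gamma/(2\ell)=d^{-\beta'-o(1)}>d^{-\beta}.
\]

For part 1, let $a$ and $b$ be empty and let $d=\ell$. The distance is at most $\tau-\Gamma$ if $\varphi$ is satisfiable, and at least $\tau$ otherwise. Since $\tau\le\ell$, a $(1+d^{-\beta})$-approximation distinguishes the two cases. As $d^{1+\beta'}=2^{N+o(N)}$, the construction and the algorithm together take time $2^{(1-\Omega(1))N}$, provided that $\beta'>\beta-\delta$.

For part 2, let $\mu=1/(2+\gamma(1+\beta'))$ and $|a|=|b|=\lceil\mu N\rceil$. Then $|z_1|=\gamma\mu N+O(1)$. With two new symbols $\mathsf A$ and $\mathsf B$, take the strings
\[
X_a\mathsf A^\ell\ \text{ for all }a,\qquad Y_b\mathsf B^\ell\ \text{ for all }b,\qquad Z=\mathsf A^{2\ell}.
\]
Their distances are as follows.
\begin{itemize}
\item The strings $X_a\mathsf A^\ell$ are within distance $\ell$ of each other and of $Z$.
\item Each $Y_b\mathsf B^\ell$ is at distance $2\ell\ge\ell+\tau$ from $Z$.
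\item If $\exists z\,\varphi(a,b,z)$, then $\ed(X_a\mathsf A^\ell,Y_b\mathsf B^\ell)\le\ell+\tau-\Gamma$. In this case $\tau-\Gamma\ge0$, because it bounds a distance.
\item Otherwise this distance is at least $2\ell-\lcs(X_a,Y_b)\ge\ell+\tau$, by (F1).
\end{itemize}
Call $a$ good if $\forall b\,\exists z\,\varphi(a,b,z)$. The string of a good $a$ has eccentricity at most $\ell+\tau-\Gamma$, and every other string has eccentricity at least $\ell+\tau$. The ratio is at least $1+\Gamma/(2\ell)$.

Repeat strings, pad them, and check the output as in the proof of Theorem~\ref{thm:center}. Then $n=2^{\mu N+o(N)}$ and $n^2d^{1+\beta'}=2^{N+o(N)}$. If $\beta'$ is close enough to $\beta$, then
\[
(1-\delta)\bigl(2+\gamma(1+\beta)\bigr)<2+\gamma(1+\beta'),
\]
and the total time is $2^{(1-\Omega(1))N}$.

In both parts the saving in the exponent does not depend on $k$. Take the $k$ that the hypothesis provides for a smaller saving. The alphabet then has size $N^{O(k)}\le\log^Cd$ for a suitable $C$, and we have a contradiction.
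\end{proof}

\end{document}
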